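# The Minimax Regret of Nonparametric Personalized Pricing under Central and Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who learns personalized prices from past customers may reveal what it knows about them. We determine, up to constant factors, the cost of preventing this when demand is nonparametric. Let $T$ be the horizon, $d$ the context dimension and $\beta>0$ the Hölder smoothness of the optimal price. For every $T\ge1$ and $\varepsilon>0$, the minimax regret under $\varepsilon$-central differential privacy (CDP) is of order
$$\min\Big\{T,\ T^{\frac{2\beta+d}{4\beta+d}}+\varepsilon^{-\frac{2\beta}{2\beta+d}}T^{\frac{d}{2\beta+d}}\Big\}.$$
Under $\varepsilon$-local differential privacy (LDP) it is of order
$$\min\Big\{T,\ T^{\frac{2\beta+d}{4\beta+d}}+\psi^{-\frac{\beta}{2\beta+d}}T^{\frac{\beta+d}{2\beta+d}}\Big\},\qquad \psi:=(e^{\varepsilon}-1)(1-e^{-\varepsilon}).$$
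The context distribution is arbitrary, and revenue need not be concave. For $\beta=1$, the case of Chen, Miao and Wang (2023), this removes their logarithmic gap under LDP, covers large $\varepsilon$, and replaces their CDP privacy term by one that we prove optimal. For $\varepsilon\le1$ we also give an LDP policy that does not know $\beta$ and loses less than one logarithmic factor.

## 1. Introduction

Online sellers often choose a price after seeing a customer's profile. The rule they use is fitted to earlier customers, so both the stored data and the quoted prices can expose those customers. Differential privacy (Dwork et al. 2006) limits this exposure in two ways. Under CDP the platform may hold raw data, but the prices shown to others must reveal little about any one person. Under LDP the platform may retain only a randomized message from each customer.

Chen, Miao and Wang (2023), henceforth CMW, studied both notions for nonparametric demand. They assume strongly concave revenue, a Lipschitz optimal price and a bounded context density. The table compares their bounds with ours for that model. All entries are capped at $T$, and $d$ is fixed.

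| | CMW upper bound | CMW lower bound | This paper, $\beta=1$ |
|---|---|---|---|
| CDP | $\tilde O\big(T^{\frac{d+2}{d+4}}+\varepsilon^{-1}T^{\frac d{d+4}}\big)$ | non-private bound only | $\Theta\big(T^{\frac{d+2}{d+4}}+\varepsilon^{-\frac2{d+2}}T^{\frac d{d+2}}\big)$ |
| LDP, $\varepsilon\le1$ | $O\big(\varepsilon^{-\frac2{d+2}}T^{\frac{d+1}{d+2}}\ln T\big)$ | $\Omega\big(\varepsilon^{-\frac2{d+2}}T^{\frac{d+1}{d+2}}\big)$ | $\Theta\big(\varepsilon^{-\frac2{d+2}}T^{\frac{d+1}{d+2}}\big)$ |
| LDP, $\varepsilon>1$ | for bounded $\varepsilon$ | non-private bound only | $\Theta\big(T^{\frac{d+2}{d+4}}+e^{-\frac{\varepsilon}{d+2}}T^{\frac{d+1}{d+2}}\big)$ |

Their LDP upper bound is stated for all $\varepsilon$, but it tends to zero as $\varepsilon\to\infty$ and must be read for bounded $\varepsilon$. Our contributions are as follows.

**Exact rates at every privacy level and every smoothness order.** We reduce pricing to private histogram estimation. With $J$ cells, the regret per period is bounded by the squared approximation error plus $J$ times the histogram's error per cell. This gives Theorems 1 and 2, with no logarithmic factors. For $\beta>1$ the exponents are strictly smaller than those of CMW. For instance, when $d=\beta=2$ the LDP regret is $T^{2/3}$ in place of $T^{3/4}$.

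The difficulty for $\beta>1$ is that the local polynomial design in a cell may be nearly singular, and privacy noise hides its small eigenvalues. We let the size of each price experiment depend on the customer's leverage in a privately estimated design. The resulting contraction inequality holds for every realization of the noise, so no union bound is needed.

**Matching lower bounds.** Theorem 4 shows that both rates are optimal, already for purchase decisions generated by valuations. Hence CDP costs only a constant factor exactly when $\varepsilon\gtrsim T^{-2\beta/(4\beta+d)}$, and LDP does so exactly when $e^{\varepsilon}\gtrsim T^{d/(4\beta+d)}$. Below the first threshold the CDP bound stated by CMW is loose: for $d=2$ and $\varepsilon=T^{-2/3}$ it is linear, while the minimax regret is $T^{5/6}$. At $\beta=1$, retuning the number of cells in their proof gives our CDP upper bound up to logarithms. To our knowledge, no matching lower bound was available.

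**Unknown smoothness under local privacy.** Theorem 3 gives a single LDP policy for all $\beta$ up to any prescribed bound. At $\beta=1$ it loses a factor $(\ln T)^{2/(d+2)}$, less than the factor $\ln T$ lost by the policy of CMW, which is tuned to that case.

### 1.1 Related Literature

**Literature in data privacy.** Shariff and Sheffet (2018) studied linear contextual bandits under joint privacy. Chen, Li, Rakhlin and Simchi-Levi (2025) handled ill-conditioned linear models by preconditioning and normalizing features before adding noise; see also Zhou (2026). Our normalized direction $u(x)$ is of that kind, and here the normalizing factor also serves as the size of the price experiment. Ma et al. (2025) obtained near-optimal LDP regret for finitely many arms with Lipschitz rewards.

Using disjoint batches in place of tree aggregation follows Sajed and Sheffet (2019). Our local randomizer is the optimized unary encoding of Wang et al. (2017), and $\psi$ is familiar from private distribution estimation (Ye and Barg 2018). The lower bounds use private forms of Assouad's method, through divergence contraction (Duchi et al. 2018) and through coupling (Acharya et al. 2021). The use of public random projections for private testing is taken from Acharya et al. (2019).

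**Literature in personalized pricing with demand learning.** Chen and Gallego (2021) established the non-private exponent $(d+2)/(d+4)$. Private pricing with parametric demand was studied by Chen, Simchi-Levi and Wang (2022) and Zhao et al. (2024). One-point gradient estimates come from Flaxman et al. (2005), and exploration shaped by a curvature matrix appears in Hazan and Levy (2014). Akhavan et al. (2024) run such methods cell by cell, without privacy, for smoothness at most one. In other bandit and pricing models, adaptation to unknown smoothness is impossible without further assumptions (Gur et al. 2022, Ye and Jiang 2023).

### 1.2 Paper Organization

Sections 2 and 3 give the model and the privacy definitions. Sections 4 and 5 present the central and local algorithms. Section 6 proves the lower bounds, and Section 7 concludes. Theorem 3 is proved in the supplementary material.

## 2. The Model and Assumptions

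Customer $t$ has a record $\omega_t=(x_t,Y_t)$, consisting of a context $x_t\in[0,1]^d$ and a response function $Y_t:[0,1]\to[0,1]$. The platform sees $x_t$, offers $p_t\in[0,1]$ and observes only $y_t=Y_t(p_t)$. Write $\lambda(p,x)=\mathbb E[Y_t(p)\mid x_t=x]$ and $f(p,x)=p\lambda(p,x)$. Let $p^*(x)\in[0,1]$ maximize $f(\cdot,x)$. The regret is
$$\mathfrak R_T=\mathbb E\sum_{t=1}^T\big[f(p^*(x_t),x_t)-f(p_t,x_t)\big].$$

Fix $\beta,L>0$ and $0<m\le M$. We assume the following.

- **(B1)** The records are i.i.d. The law $P_X$ of $x_t$ is unknown and arbitrary.
- **(B2)** Each $f(\cdot,x)$ is continuous on $[0,1]$ and differentiable on $(0,1)$, with $\partial_pf(p,x)=-c(p,x)(p-p^*(x))$ for some $c(p,x)\in[m,M]$.
- **(B3)** At every $x$, the function $p^*$ has a Taylor polynomial $P_x$ of degree $\lceil\beta\rceil-1$, and $|p^*(x')-P_x(x')|\le L\|x'-x\|_\infty^\beta$ for all $x'$.

Integrating (B2) gives
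$$\tfrac m2(p-p^*(x))^2\le f(p^*(x),x)-f(p,x)\le\tfrac M2(p-p^*(x))^2.\tag{1}$$

These assumptions contain the model of CMW on $[0,1]^d$. Their (A3-a), applied to one-point cubes as in their proofs, gives (B2) with $m=\sigma_H^2$ and $M=C_H^2$. Their (A3-c) gives (B3) with $\beta=1$ and $L=C_p\sqrt d$. Their bounds on the density and on the Lipschitz constant of $f$ are not needed. Other price intervals are handled by rescaling, because our upper bounds use only that the observed revenue lies in $[0,1]$ and has mean $f$.

Put $\kappa=m/M$, and for $n\ge1$ define
$$h_{\rm cen}(n)=\min\Big\{1,\max\big\{n^{-\frac1{4\beta+d}},(\varepsilon n)^{-\frac1{2\beta+d}}\big\}\Big\},\qquad h_{\rm loc}(n)=\min\Big\{1,\max\big\{n^{-\frac1{4\beta+d}},(\psi n)^{-\frac1{4\beta+2d}}\big\}\Big\}.$$
Within a factor of two, the rates in the abstract are $Th_{\rm cen}(T)^{2\beta}$ and $Th_{\rm loc}(T)^{2\beta}$.

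Constants $C$ may depend on $d,\beta,L,m,M$, but never on $T$, $\varepsilon$ or $P_X$. We write $\|\cdot\|_X$ for the $L^2(P_X)$ norm, $\|z\|_H^2=z^\top Hz$, and $\mathcal E(q)=\|q-p^*\|_X^2$.

## 3. Central and Local Differential Privacy

### 3.1 Central Differential Privacy

**Definition 1.** A policy is *$\varepsilon$-CDP* if, whenever two fixed record sequences differ only in $\omega_i$, the probabilities they give to any event concerning $(p_t)_{t\ne i}$ differ by a factor of at most $e^\varepsilon$. It is *marginally $\varepsilon$-CDP* if this is required only for events concerning a single price $p_t$ with $t>i$.

We prove the upper bound for the stronger notion and the lower bound for the weaker one. CMW use the marginal notion and write neighboring inputs as realized triples $o_t=(x_t,y_t,p_t)$. Since later triples depend on the policy's own outputs, we follow Shariff and Sheffet (2018) and hold the other customers' records fixed. Our central lower bound is for this formulation. The privacy proof of our algorithm also applies when triples are supplied as fixed inputs.

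### 3.2 Local Differential Privacy

**Definition 2.** A policy is *$\varepsilon$-LDP* if it retains only messages $z_t\sim Q_t(\cdot\mid o_t,z_{<t})$, draws $p_t$ using only $(x_t,z_{<t})$, and satisfies
$$Q_t(\cdot\mid o,z_{<t})\le e^\varepsilon Q_t(\cdot\mid o',z_{<t})\quad\text{for all }t,o,o',z_{<t}.$$

This is the definition of CMW. Message spaces are standard Borel, and $z_{<t}$ may include data-independent public randomness.

## 4. The Centralized-Private-Parallel-Gradient (CPPG) Algorithm

We first describe a scheme common to both privacy models. They differ only in the routine used to average data.

**Price rules.** A *level* is an integer $J=2^{id}$ with $i\ge0$. It partitions $[0,1]^d$ into equal cubes $B_1,\dots,B_J$. Let $\ell=\lceil\beta\rceil-1$. For $x\in B_j$, rescale $B_j$ to the unit cube, and let $\phi(x)\in\mathbb R^k$ list the $k$ monomials of degree at most $\ell$ in the rescaled coordinates, divided by $\sqrt k$. Then $0<\|\phi(x)\|\le1$.

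Let $\Theta$ be the set of $\theta$ with $0\le\theta^\top\phi\le1$ throughout a cube. It is convex and compact, and its diameter $D$ depends only on $d$ and $\ell$. Let $\mathcal P_J$ consist of the rules $q$ with $q=\theta_j^\top\phi$ on $B_j$ and $\theta_j\in\Theta$. These classes increase with $J$, and
$$\mathcal A_J:=\min_{q\in\mathcal P_J}\mathcal E(q)\le4L^2J^{-2\beta/d}.\tag{2}$$
Indeed, on each cube a Taylor polynomial $P$ is within $b=LJ^{-\beta/d}$ of $p^*$. The polynomial $(P+b)/(1+2b)$ takes values in $[0,1]$ there and is within $2b$ of $p^*$.

**Averaging routines.** In a batch of $n$ customers, customer $t$ has a cell index $j_t$ and a vector $v_t\in[-1,1]^K$. A routine outputs estimates $\hat S_j$ of $S_j=\mathbb E[v_t\mathbf 1\{j_t=j\}]$. We say it has *resolution* $\tau(n,J)$ if, for i.i.d. pairs $(j_t,v_t)$,
$$\sum_{j=1}^J\mathbb E\|\hat S_j-S_j\|^2\le16K^3J\,\tau(n,J)^2.\tag{3}$$

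**Algorithm 1: $\mathrm{Round}(q,J,n,\tau)$, for $q\in\mathcal P_J$ with coefficients $(\theta_j)$.**

1. *Design batch.* Offer $q(x_t)$ to $n$ customers and run the routine on $v_t=\phi(x_t)\phi(x_t)^\top$. Let $\hat\Sigma_j$ be the positive semidefinite matrix nearest to the $j$th output in Frobenius norm. Set $H_j=\hat\Sigma_j+\tau I$ and, for $x\in B_j$,
$$\delta(x)=\sqrt\tau\,\|H_j^{-1/2}\phi(x)\|\in(0,1],\qquad u(x)=\frac{H_j^{-1/2}\phi(x)}{\|H_j^{-1/2}\phi(x)\|}.$$
2. *Slope batch.* For each of $n$ further customers, draw a uniform sign $\xi_t$ and offer
$$p_t=(1-\delta(x_t))\,q(x_t)+\delta(x_t)\mathbf 1\{\xi_t=1\}.\tag{4}$$
Run the routine on $v_t=\xi_tp_ty_t\,u(x_t)$, and set $\hat g_j=2\tau^{-1/2}H_j^{1/2}\hat S_j$.
3. *Update.* Return the rule $q^+\in\mathcal P_J$ with coefficients
$$\theta_j^+=\arg\max_{\vartheta\in\Theta}\Big\{\tfrac2M\hat g_j^\top\vartheta-\|\vartheta-\theta_j\|_{H_j}^2\Big\}.$$

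The two prices in (4) lie in $[0,1]$, enclose $q(x_t)$, and are $\delta(x_t)>0$ apart. In particular, $\xi_t$ can be read from $(x_t,p_t)$; set $\xi_t=0$ for any other price. Thus $v_t$ is a function of $o_t$ and earlier outputs.

**Schedule.** Let $h$ be $h_{\rm cen}$ or $h_{\rm loc}$. Put $\rho=1+\kappa/8$ and $q_0\equiv1/2$. For $s=0,1,\dots$, let $n_s=\lceil\rho^s\rceil$, let $J_s$ be the largest level not exceeding $h(n_s)^{-d}$, and set
$$q_{s+1}=\mathrm{Round}\big(q_s,J_s,n_s,\tau(n_s,J_s)\big).$$

CPPG uses $h=h_{\rm cen}$. Its routine adds independent $\mathrm{Lap}(2K/(n\varepsilon))$ noise to every coordinate of every average $n^{-1}\sum_tv_t\mathbf 1\{j_t=j\}$, and it takes $\tau(n,J)=(nJ)^{-1/2}+(n\varepsilon)^{-1}$.

**Theorem 1.** *For every $\varepsilon>0$, CPPG is $\varepsilon$-CDP. Under (B1)–(B3), it satisfies $\mathfrak R_T\le C\,Th_{\rm cen}(T)^{2\beta}$ for every $T\ge1$.*

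The proof rests on an inequality for one round. Let $w(x)$ be the secant slope of $f(\cdot,x)$ between the two prices in (4). With expectations over a fresh context, define
$$\Sigma_j=\mathbb E[\phi\phi^\top\mathbf 1_{B_j}],\qquad g_j=\mathbb E[w\phi\mathbf 1_{B_j}].$$
Given the design batch, the slope batch estimates
$$S_j=\tfrac12\mathbb E[\delta wu\mathbf 1_{B_j}]=\tfrac{\sqrt\tau}2H_j^{-1/2}g_j.\tag{5}$$
Put $e_j=\|\hat\Sigma_j-\Sigma_j\|_F$, $\tilde e_j=\|\hat S_j-S_j\|$ and $W=J\tau+\tau^{-1}\sum_j(e_j^2+\tilde e_j^2)$.

**Lemma 1.** *There is $C_0=C_0(d,\ell,m,M)\ge1$ such that, for every $\tau>0$ and every realization of the outputs,*
$$\|\delta\|_X^2\le k\sum_j(\tau+e_j),\qquad\mathcal E(q^+)\le(1-\kappa/4)\,\mathcal E(q)+C_0(\mathcal A_J+W).$$

*Proof.* The first claim follows from
$$\mathbb E[\delta^2\mathbf 1_{B_j}]=\tau\operatorname{tr}(H_j^{-1}\hat\Sigma_j)+\tau\operatorname{tr}\big(H_j^{-1}(\Sigma_j-\hat\Sigma_j)\big)\le k\tau+\sqrt k\,e_j.$$

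Let $q^\circ\in\mathcal P_J$, with coefficients $(\theta_j^\circ)$, attain $\mathcal A_J$. By the mean value theorem, $w(x)$ is the derivative of $f(\cdot,x)$ at a point within $\delta(x)$ of $q(x)$. So (B2) gives, pointwise in $x$,
$$w=-c\,(q-q^\circ+\eta),\qquad c\in[m,M],\qquad\eta^2\le2(q^\circ-p^*)^2+2\delta^2.\tag{6}$$
Since $c/M\in[\kappa,1]$, convexity of the square yields
$$\Big(q-q^\circ+\frac wM\Big)^2=\Big(\big(1-\tfrac cM\big)(q-q^\circ)-\tfrac cM\eta\Big)^2\le(1-\kappa)(q-q^\circ)^2+2(q^\circ-p^*)^2+2\delta^2.\tag{7}$$

Fix a cell and drop its index. Write $a=\theta-\theta^\circ$, $a^+=\theta^+-\theta^\circ$ and $\zeta=\theta^+-\theta$. Optimality in step 3 gives $\zeta^\top Ha^+\le\hat g^\top a^+/M$, which is equivalent to
$$\|a^+\|_H^2\le\|a\|_H^2-\|\zeta\|_H^2+\tfrac2M\big[g^\top a+g^\top\zeta+(\hat g-g)^\top a^+\big].$$
By (5), $\|\hat g-g\|_{H^{-1}}^2=4\tilde e^2/\tau$. Young's inequality therefore gives
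$$\tfrac2Mg^\top\zeta\le\|\zeta\|_\Sigma^2+\mathbb E[(w/M)^2\mathbf 1_B],\qquad\tfrac2M(\hat g-g)^\top a^+\le\tfrac\kappa2\|a^+\|_H^2+\frac{8\tilde e^2}{\kappa M^2\tau}.$$
Each of $a,a^+,\zeta$ has length at most $D$, so its squared $H$-norm and squared $\Sigma$-norm differ by at most $D^2(\tau+e)$. Consequently
$$(1-\tfrac\kappa2)\|a^+\|_\Sigma^2\le\mathbb E\Big[\Big(q-q^\circ+\frac wM\Big)^2\mathbf 1_B\Big]+3D^2(\tau+e)+\frac{8\tilde e^2}{\kappa M^2\tau}.$$

Sum over the cells. Using (7), the first claim, $e\le\tau+e^2/\tau$ and $1-\kappa\le(1-\kappa/2)^2$, we obtain
$$\|q^+-q^\circ\|_X^2\le(1-\tfrac\kappa2)\|q-q^\circ\|_X^2+C(\mathcal A_J+W),$$
with $C$ depending only on $d,\ell,m,M$. To replace $q^\circ$ by $p^*$ on both sides, apply $(y+z)^2\le(1+\kappa/8)y^2+(1+8/\kappa)z^2$ twice. The lemma follows because $(1+\kappa/8)^2(1-\kappa/2)\le1-\kappa/4$. $\square$

**Proposition 1.** *Let $h$ be $h_{\rm cen}$ or $h_{\rm loc}$. Suppose the routine has a resolution satisfying*
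$$J\tau(n,J)\le2h(n)^{2\beta}\quad\text{whenever }h(n)<1\text{ and }J\le h(n)^{-d}.\tag{8}$$
*Then the schedule has $\mathfrak R_T\le C\,Th(T)^{2\beta}$.*

*Proof.* Let $r(n)=h(n)^{2\beta}$ and $\chi=2\beta/(2\beta+d)<1$. Then $r(1)=1$, $r$ is nonincreasing, and $n^\chi r(n)$ is nondecreasing.

Given the past, the pairs $(j_t,v_t)$ in a batch are i.i.d. Projection onto the positive semidefinite cone does not increase the error. Hence (3) gives $\mathbb EW\le CJ_s\tau(n_s,J_s)$ in round $s$. If $h(n_s)<1$, then (2), (8) and Lemma 1 imply
$$\mathbb E\|\delta\|_X^2\le Cr(\rho^s),\qquad\mathbb E\,\mathcal E(q_{s+1})\le(1-\kappa/4)\,\mathbb E\,\mathcal E(q_s)+Cr(\rho^s).$$
If $h(n_s)=1$, both bounds hold because $\delta\le1$, $\mathcal E\le1$ and $r(\rho^s)=1$.

Let $U_s=\mathbb E\,\mathcal E(q_s)/r(\rho^s)$. Since $r(\rho^s)\le\rho\,r(\rho^{s+1})$, we have $U_{s+1}\le(1-\kappa/8)U_s+C$. As $U_0\le1$, the sequence is bounded by a constant.

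By (1), the expected regret in a period $t$ of round $s$ is at most $M\,\mathbb E[\mathcal E(q_s)+\|\delta\|_X^2]\le Cr(\rho^s)$. Since $t\le C\rho^s$, this is at most $Cr(t)$. Finally,
$$\sum_{t\le T}r(t)\le r(T)\sum_{t\le T}(T/t)^\chi\le\frac{Tr(T)}{1-\chi}.\qquad\square$$

*Proof of Theorem 1.* Fix the signs $\xi_t$ and change record $i$. Outputs before its batch are unaffected. Given those outputs, only the pair $(j_i,v_i)$ changes within the batch. The vector of averages moves by at most $2K/n$ in $\ell_1$ norm, so its Laplace release is $\varepsilon$-differentially private. Later outputs, and all prices $p_t$ with $t\ne i$, depend on record $i$ only through that release. This proves $\varepsilon$-CDP.

The routine's total mean squared error is at most $K/n+8K^3J/(n\varepsilon)^2$, which gives (3). If $h=h_{\rm cen}(n)<1$, then $n^{-1/2}\le h^{2\beta+d/2}$ and $(n\varepsilon)^{-1}\le h^{2\beta+d}$. These give (8), and Proposition 1 applies. $\square$

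## 5. The Locally-Private-Parallel-Gradient (LPPG) Algorithm

LPPG follows the same schedule with $h=h_{\rm loc}$ and $\tau(n,J)=(nJ)^{-1/2}+(n\psi)^{-1/2}$. It uses the following routine, in which $b=1/(e^\varepsilon+1)$.

**Algorithm 2: local averaging.**

1. Customer $t$ draws a coordinate $i$ uniformly from $\{1,\dots,K\}$ and a sign $\sigma$ with mean $v_{t,i}$. This selects one of $2JK$ symbols, namely $(j_t,i,\sigma)$.
2. She sends one independent bit for each symbol. The bit of the selected symbol equals one with probability $1/2$. Every other bit equals one with probability $b$.
3. With $\bar z$ the average message, the platform outputs $\hat S_{j,i}=K(\bar z_{j,i,+}-\bar z_{j,i,-})/(1/2-b)$.

### 5.1 Privacy Analysis

**Proposition 2.** *LPPG is $\varepsilon$-LDP for every $\varepsilon>0$.*

*Proof.* Changing the selected symbol changes the laws of two bits. The probability of any message therefore changes by a factor of at most $\frac{1/2}{b}\cdot\frac{1-b}{1/2}=e^\varepsilon$. Mixing over symbols preserves this bound. Each customer sends one message, computed from $o_t$ and earlier messages. Her price uses only $x_t$, earlier messages and a fresh sign. $\square$

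### 5.2 Regret Analysis

**Theorem 2.** *Under (B1)–(B3), LPPG satisfies $\mathfrak R_T\le C\,Th_{\rm loc}(T)^{2\beta}$ for every $T\ge1$ and $\varepsilon>0$.*

**Remark 1.** Neither CPPG nor LPPG uses $T$, $L$ or $P_X$. For $\beta\le1$ we have $k=D=1$ and $\chi\le2/3$, so the constants in Theorems 1 and 2 depend only on $L,m,M$.

*Proof of Theorem 2.* If a symbol is selected with probability $\mu$, its bit has mean $b+(1/2-b)\mu$. The selection probabilities of $(j,i,+)$ and $(j,i,-)$ differ by $S_{j,i}/K$, so $\hat S$ is unbiased. The bit's variance is at most
$$b(1-b)+2(1/2-b)^2\mu=(1/2-b)^2\,(4/\psi+2\mu).$$
The selection probabilities sum to one, and therefore
$$\sum_j\mathbb E\|\hat S_j-S_j\|^2\le\frac{2K^2}n\Big(\frac{8JK}\psi+2\Big).$$
This gives (3). If $h=h_{\rm loc}(n)<1$, then $n^{-1/2}\le h^{2\beta+d/2}$ and $(n\psi)^{-1/2}\le h^{2\beta+d}$. Hence (8) holds, and Proposition 1 applies. $\square$

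### 5.3 Unknown Smoothness

The schedule uses $\beta$ to decide when to refine the partition. This decision can instead be made from the messages. Detecting that a finer partition would help requires estimating only one number, and much smaller price experiments suffice for that.

**Theorem 3.** *Fix $\bar\beta>0$. Let $\varepsilon\le1$ and $N=\varepsilon^2T\ge3$. There is an $\varepsilon$-LDP policy, depending only on $T,\varepsilon,d,\bar\beta,m,M$, such that for all $\beta\in(0,\bar\beta]$, all $L>0$ and every instance satisfying (B1)–(B3),*
$$\mathfrak R_T\le C\,T\Big(\frac{\ln^2N}{N}\Big)^{\frac\beta{2\beta+d}}.$$
*Here $C$ may also depend on $\bar\beta$.*

## 6. Lower Bounds for Algorithms with $\varepsilon$-CDP or $\varepsilon$-LDP

**Theorem 4.** *Let $\beta,L>0$ and $m<2<M$. There is $\underline C=\underline C(d,\beta,L,m,M)>0$ such that, for all $T\ge1$ and $\varepsilon>0$:*

1. *every marginally $\varepsilon$-CDP policy has $\mathfrak R_T\ge\underline C\,Th_{\rm cen}(T)^{2\beta}$ on some instance;*
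2. *every $\varepsilon$-LDP policy has $\mathfrak R_T\ge\underline C\,Th_{\rm loc}(T)^{2\beta}$ on some instance.*

*The instances satisfy (B1)–(B3) and have uniform contexts. For $\beta=1$ they also satisfy (A1)–(A3) of CMW with $C_X=1$, $C_L=2$, $\sigma_H^2=m$, $C_H^2=M$ and $C_p=L$.*

### 6.1 Construction of Adversarial Problem Instances

As in Chen and Gallego (2021) and CMW, each cube hides one bit. We also confine the perturbation to a short interval of prices. Then no price is more informative than a near-optimal one, up to constants, and even the full records have nearly equal laws.

Let $1/h$ be a positive integer, $J=h^{-d}$ and $a=h^\beta/8$. Partition $[0,1]^d$ into cubes $B_j$ of side $h$ with lower corners $x^{(j)}$. Fix a nonzero smooth $G:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$. Fix a smooth $\varphi$ supported in $[-2,2]$ with $\varphi(z)=z$ on $[-1,1]$. For $\nu\in\{\pm1\}^J$ and a small constant $c_0\in(0,1]$, set
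$$G_\nu(x)=\sum_j\nu_jG\Big(\frac{x-x^{(j)}}h\Big),\qquad f_\nu(p,x)=p(1-p)+2c_0a^2G_\nu(x)\,\varphi\Big(\frac{p-1/2}a\Big).$$

In this section, constants $C$ do not depend on $c_0$. The demand $\lambda_\nu=f_\nu/p$ equals $1-p$ outside an interval of length $4a$ contained in $[1/4,3/4]$. Differentiation gives
$$|\lambda_\nu-(1-p)|\le Cc_0a^2,\qquad|\partial_p\lambda_\nu+1|\le Cc_0a,\qquad|\partial_p^2f_\nu+2|\le Cc_0.\tag{9}$$
For small $c_0$, the function $\lambda_\nu(\cdot,x)$ decreases from one to zero. Let $x_t$ be uniform, draw a valuation $V_t$ with density $-\partial_p\lambda_\nu(\cdot,x_t)$, and put $Y_t(p)=\mathbf 1\{V_t\ge p\}$.

By (9), $-\partial_p^2f_\nu\in[m,M]$ for small $c_0$. The first-order condition gives
$$p_\nu^*(x)=\tfrac12+c_0aG_\nu(x),$$
so (B2) holds. With $\ell=\lceil\beta\rceil-1$, derivatives of order $\ell$ of $h^\beta G_\nu$ have increments at most
$$C\min\{h^{\beta-\ell},\,h^{\beta-\ell-1}\|x-x'\|_\infty\}\le C\|x-x'\|_\infty^{\beta-\ell}.$$
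Hence (B3) holds for small $c_0$.

For $\beta=1$, we also have $|\partial_pf_\nu|\le2$ and $\|\nabla_xf_\nu\|\le2$. Averaging $f_\nu$ over a cube preserves the curvature bounds. By concavity, the maximizer of the average lies between the extreme values of $p_\nu^*$ on the cube. Together with (B3), these facts give (A1)–(A3) of CMW.

### 6.2 Reduction to Testing

Let $\nu^j$ be $\nu$ with its $j$th sign reversed. Let $\Delta_{\nu,j}$ be the supremum, over $t\le T$ and $x$, of the total variation distance between the laws of $p_t$ given $x_t=x$ under $\nu$ and $\nu^j$. Put $\bar\Delta=\max_\nu J^{-1}\sum_j\Delta_{\nu,j}$.

**Lemma 2.** *Some $\nu$ has $\mathfrak R_T\ge\frac m4c_0^2a^2\,T(1-\bar\Delta)\int G^2$.*

*Proof.* For $x\in B_j$, the prices $p^*_\nu(x)$ and $p^*_{\nu^j}(x)$ lie on opposite sides of $1/2$, each at distance $c_0a|G_\nu(x)|$. Considering the event $\{p_t\le1/2\}$ gives
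$$\mathbb E_\nu[(p_t-p_\nu^*(x))^2\mid x_t=x]+\mathbb E_{\nu^j}[(p_t-p_{\nu^j}^*(x))^2\mid x_t=x]\ge c_0^2a^2G_\nu(x)^2(1-\Delta_{\nu,j}).$$
Integrate over $B_j$, sum over $j$ and $t$, average over $\nu$, and apply (1). $\square$

### 6.3 Data Processing Inequalities

**Lemma 3.** *There is $\alpha\le Cc_0h^{2\beta}$ such that:*

1. *$\bar\Delta\le\alpha\sqrt{T/J}$ for every policy;*
2. *$\bar\Delta\le\alpha\varepsilon T/J$ for every marginally $\varepsilon$-CDP policy;*
3. *$\bar\Delta\le\alpha\sqrt{\psi T}/J$ for every $\varepsilon$-LDP policy.*

*Proof.* Condition on the information available to the policy before period $t$, and let $P_\nu$ be the law of $o_t$. The law of $(x_t,p_t)$ does not depend on $\nu$. On the perturbed price interval, monotonicity gives $\lambda_\nu\in[1/4,3/4]$. So (9) implies, for a suitable $\alpha=Cc_0a^2$,
$$\frac{dP_{\nu^j}}{dP_\nu}=1+\Lambda_j,\qquad\mathbb E_\nu\Lambda_j=0,\qquad|\Lambda_j|\le\alpha\mathbf 1\{x_t\in B_j\}.\tag{10}$$

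*Part 1.* By (10), $\mathrm{KL}(P_{\nu^j}\|P_\nu)\le\mathbb E_\nu\Lambda_j^2\le\alpha^2/J$. Apply the chain rule to the history, including the policy's internal randomness, and then Pinsker's inequality.

*Part 2.* The valuation densities under $\nu$ and $\nu^j$ differ only for $x\in B_j$, only on an interval of length $4a$, and there by at most $Cc_0a$. After enlarging the constant in $\alpha$, the two laws of a record are within total variation $\alpha/J$. We can therefore couple the first $t-1$ records so that the expected number of disagreements is at most $\alpha T/J$. Replacing one record moves the law of $p_t$ by at most $1-e^{-\varepsilon}\le\varepsilon$ in total variation. The triangle inequality gives $\Delta_{\nu,j}\le\alpha\varepsilon T/J$.

*Part 3.* Fix $\nu$ and $z_{<t}$. The measures $Q_t(\cdot\mid o,z_{<t})$ are mutually absolutely continuous, so they have densities $F(z\mid o)$ with respect to one of them. Let $F_0(z)$ be the essential infimum of $F(z\mid o)$ under $P_\nu$. Privacy gives $F_0\le F\le e^\varepsilon F_0$ almost everywhere.

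Let $\mu_\nu$ and $\mu_{\nu^j}$ be the densities of $z_t$ under the two instances. Both are at least $F_0$. By (10),
$$D_j:=\mu_{\nu^j}-\mu_\nu=\mathbb E_\nu[(F-F_0)\Lambda_j].$$
We bound $D_j$ in two ways. Since $F-F_0\le(e^\varepsilon-1)F_0$ and $B_j$ has probability $1/J$,
$$|D_j|\le\alpha(e^\varepsilon-1)\mu_{\nu^j}/J.$$
Since $F-F_0\le(1-e^{-\varepsilon})F$ and the cubes are disjoint,
$$\sum_j|D_j|\le\alpha(1-e^{-\varepsilon})\mu_\nu.$$
Multiplying the two bounds yields
$$\sum_j\mathrm{KL}(\mu_\nu\|\mu_{\nu^j})\le\sum_j\int\frac{D_j^2}{\mu_{\nu^j}}\le\frac{\alpha^2\psi}J.$$

All these divergences have $\nu$ as their first argument, so the chain rule averages them over the same law of $z_{<t}$. The $J$ divergences between the laws of $(z_1,\dots,z_T)$ thus sum to at most $\alpha^2\psi T/J$. Prices depend on the past only through the messages. Pinsker's inequality and the Cauchy–Schwarz inequality complete the proof. $\square$

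### 6.4 Completing the Proof of Theorem 4

Let $h_*$ be $h_{\rm cen}(T)$ or $h_{\rm loc}(T)$, according to the privacy model. Choose $1/h=\lceil1/h_*\rceil$, so that $h_*/2\le h\le h_*$. At least one of the following holds:

- $h\le T^{-1/(4\beta+d)}$, and then $h^{2\beta}\sqrt{T/J}\le1$;
- the model is central and $h\le(\varepsilon T)^{-1/(2\beta+d)}$, and then $h^{2\beta}\varepsilon T/J\le1$;
- the model is local and $h\le(\psi T)^{-1/(4\beta+2d)}$, and then $h^{2\beta}\sqrt{\psi T}/J\le1$.

The corresponding part of Lemma 3 gives $\bar\Delta\le Cc_0\le1/2$ for small $c_0$. Lemma 2 then yields $\mathfrak R_T\ge\underline C\,Th_*^{2\beta}$. $\square$

## 7. Conclusion

Theorems 1, 2 and 4 determine the minimax regret of private nonparametric pricing up to constants, for both privacy models and all $T$, $\varepsilon$ and $\beta$. One gradient scheme attains both rates, and privacy enters it only through a histogram routine.

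Three questions remain open here. We have not optimized the dependence of the constants on $d$. Our policies need the curvature bounds $m$ and $M$. Finally, our adaptive policy covers only LDP with $\varepsilon\le1$, and we do not know whether its logarithmic loss is necessary.

## Supplementary Material: Proof of Theorem 3

### EC.1 The Policy

Use degree $\ell=\lceil\bar\beta\rceil-1$, so that (2) and Lemma 1 hold for every $\beta\le\bar\beta$. Put
$$R=\lceil72\ln N\rceil,\qquad\tau_s=\rho^{-s/2},\qquad n_s=R\,\big\lceil3k^6(\varepsilon\tau_s)^{-2}\big\rceil.$$
Let $\underline J$ be the smallest level that is at least $R$. Start from $J_{-1}=\underline J$ and $q_0\equiv1/2$.

In round $s$, write $\tau=\tau_s$ and *test* each level $J$ with $J_{s-1}<J\le1/\tau$ as follows.

1. Run a design batch of size $n_s$ at level $J$ with rule $q_s$. This gives $H_j$, $\delta$ and $u$.
2. Put $\gamma=\sqrt{R/J}\le1$. Draw independent public uniform vectors $\sigma_{ij}\in\{\pm1\}^k$ for $i\le R$ and $j\le J$.
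3. For each $i\le R$, serve $n_s/R$ customers at the prices (4), with $\gamma\delta$ in place of $\delta$. Run Algorithm 2 with a single cell and $K=1$ on
$$v_t=\xi_tp_ty_t\,\sigma_{ij_t}^\top u(x_t)/\sqrt k\in[-1,1],$$
where $j_t$ is the customer's cube at level $J$. Let $\hat X_i$ be $\sqrt k$ times the output.
4. Set $\hat\Gamma_J=\frac{4J}{R^2\tau}\sum_i\hat X_i^2$.

Level $J$ *raises an alarm* if $\hat\Gamma_J\ge C_1(1+A)J\tau$. Here $A=48C_0/\kappa$, and $C_1$ is the constant of Lemma 4 below. Let $J_s$ be the largest level that raises an alarm, or $J_{s-1}$ if none does. The round ends with $q_{s+1}=\mathrm{Round}(q_s,J_s,n_s,\tau_s)$.

Every customer sends one message through Algorithm 2, so the policy is $\varepsilon$-LDP as in Proposition 2.

### EC.2 Accuracy of the Tests

For a test at level $J$, let $w$ be the secant slope between its two prices. Put
$$g_j=\mathbb E[w\phi\mathbf 1_{B_j}],\qquad\Gamma_J=\sum_j\|g_j\|_{H_j^{-1}}^2,\qquad S_j=\tfrac{\gamma\sqrt\tau}2H_j^{-1/2}g_j.$$
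As in (5), $\hat X_i$ has conditional mean $X_i=\sum_j\sigma_{ij}^\top S_j$. Also $\|S\|^2:=\sum_j\|S_j\|^2=R\tau\Gamma_J/(4J)$.

Extend the last round past $T$ if necessary. Call the run *accurate* if in every round:

- (a) every batch of size $n_s$ has error at most $\tau_s$ in every cell;
- (b) every test has $|\hat X_i-X_i|\le\tau_s\sqrt R$ for all $i$;
- (c) every test has $\frac12\|S\|^2\le\frac1R\sum_iX_i^2\le\frac32\|S\|^2$.

For $\varepsilon\le1$, each output coordinate of Algorithm 2 averages conditionally i.i.d. terms bounded by $5K/\varepsilon$, and $K\le k^2$. Apply Hoeffding's inequality with deviation $\tau_s/\sqrt K$ for a coordinate in (a), and $\tau_s\sqrt{R/k}$ for an output in (b). Each failure probability is at most $2e^{-3R/50}$.

For (c) we use the bound of Achlioptas (2003). For $\epsilon\in(0,1)$, the average of $R$ squared independent Rademacher projections of a unit vector leaves $[1-\epsilon,1+\epsilon]$ with probability at most $2\exp(-\frac R2(\frac{\epsilon^2}2-\frac{\epsilon^3}3))$. At $\epsilon=1/2$ this is $2e^{-R/24}$.

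All these probabilities are at most $2N^{-3}$. Round $s$ starts only if $\rho^{s-1}\le N$. Thus there are $O(\ln N)$ rounds, each using $O(\ln N)$ levels of size $O(\sqrt N)$. The run is therefore accurate with probability at least $1-C/N$.

**Lemma 4.** *There is $C_1=C_1(d,\ell,m,M)$ such that every test satisfying (a)–(c) has*
$$\hat\Gamma_J\le C_1\big(\mathcal E(q_s)+J\tau\big),\qquad\mathcal E(q_s)\le C_1\big(\hat\Gamma_J+J\tau+\mathcal A_J\big).$$

*Proof.* Conditions (b) and (c) give
$$\hat\Gamma_J\le3\Gamma_J+8J\tau,\qquad\Gamma_J\le4\hat\Gamma_J+16J\tau.$$
Condition (a) gives $\Sigma_j\preceq H_j\preceq\Sigma_j+2\tau I$ and, by Lemma 1, $\|\delta\|_X^2\le2kJ\tau$.

For any vector $z$, Cauchy–Schwarz gives $z^\top g_j\le\|z\|_{H_j}\|w\mathbf 1_{B_j}\|_X$. With (B2), this yields
$$\Gamma_J\le\|w\|_X^2\le2M^2\big(\mathcal E(q_s)+2kJ\tau\big),$$
which proves the first inequality.

For the second, let $q^\circ$ attain $\mathcal A_J$, and let $a_j$ be the coefficient vector of $q_s-q^\circ$ on $B_j$. By (6), $-w\,(q_s-q^\circ)\ge\frac m2(q_s-q^\circ)^2-\frac M2\eta^2$. Integration gives
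$$\tfrac m2\|q_s-q^\circ\|_X^2\le-\sum_jg_j^\top a_j+M(\mathcal A_J+2kJ\tau).$$
By Young's inequality,
$$-\sum_jg_j^\top a_j\le\frac{\Gamma_J}m+\frac m4\big(\|q_s-q^\circ\|_X^2+2D^2J\tau\big).$$
Rearrange, and use $\mathcal E(q_s)\le2\|q_s-q^\circ\|_X^2+2\mathcal A_J$. $\square$

### EC.3 Completing the Proof

Suppose no accuracy condition has yet failed. Put $\bar J_s=\max\{\underline J,\tau_s^{-d/(2\beta+d)}\}$, and let $J_s^*$ be the largest level not exceeding $\bar J_s$. By (2), $\mathcal A_{J_s^*}\le C\bar J_s\tau_s$. We claim that, for a constant $C_2$,
$$\mathcal A_{J_s}\le C_2\bar J_s\tau_s.\tag{11}$$
If $J_s\ge J_s^*$, this follows from nesting. Otherwise $J_{s-1}<J_s^*\le1/\tau_s$, so $J_s^*$ was tested and raised no alarm. Since $q_s\in\mathcal P_{J_s}$, Lemma 4 gives $\mathcal A_{J_s}\le\mathcal E(q_s)\le C_2\bar J_s\tau_s$.

Let $A'=\max\{A,16C_0C_2/\kappa\}$. We show by induction that
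$$\mathcal E(q_s)\le A'\bar J_s\tau_s,\qquad J_{s-1}\le(A'/A)\bar J_s.$$
Both hold at $s=0$. Assume them at $s$. By Lemma 4, an alarm at level $J$ implies $AJ\tau_s\le\mathcal E(q_s)$. Hence $J_s\le(A'/A)\bar J_s\le(A'/A)\bar J_{s+1}$. Condition (a) gives $W\le3J_s\tau_s$, so Lemma 1 and (11) yield
$$\mathcal E(q_{s+1})\le\Big[(1-\tfrac\kappa4)A'+C_0C_2+\frac{3C_0A'}A\Big]\bar J_s\tau_s\le(1-\tfrac\kappa8)A'\bar J_s\tau_s\le A'\bar J_{s+1}\tau_{s+1}.$$
This completes the induction.

The mean squared price perturbation in any test is at most $\gamma^2\cdot2kJ\tau_s=2kR\tau_s$, whatever the tested level. In the update it is at most $2kJ_s\tau_s$. By (1), until the first failure, the conditional expected regret in a period of round $s$ is at most
$$C\bar J_s\tau_s\le C\big(\tau_s\ln N+\tau_s^{2\beta/(2\beta+d)}\big).$$

Round $i$ lasts at most $C\rho^i\varepsilon^{-2}\ln^2N$ periods. A period $t$ in round $s$ therefore has $\tau_s\le C\ln N/(\varepsilon\sqrt t)$. Summing over $t\le T$ and adding the failure probability gives
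$$\mathfrak R_T\le CT\Big[\frac{\ln^2N}{\sqrt N}+\Big(\frac{\ln^2N}N\Big)^{\frac\beta{2\beta+d}}+\frac1N\Big].$$
Since $\beta/(2\beta+d)<1/2$, the middle term dominates up to a constant. $\square$
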